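# Bounding the Minimum Convex Partition of Point Sets with Lifted Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum Convex Partition Problem (MCPP) asks to split the convex hull of $n$ points into the fewest empty convex polygons with vertices at the points. Its set partition model gives very good lower bounds in experiments. We ask what this model guarantees for every point set in general position, and how many polygons a linear relaxation must consider jointly before its gap closes.

We prove that the plain relaxation has gap $n^{o(1)}$. After $O(\varepsilon^{-2}\log^3 n+\varepsilon^{-3})$ rounds of Sherali–Adams lifting the gap is at most $1+\varepsilon$, and a linear program of quasi-polynomial size attains the same ratio. After $O(n^{2/3}\log n)$ rounds the bound, rounded up, equals the optimum. The last result holds for arbitrary $0/1$ costs on the polygons, for which we show that $\Omega(\sqrt n)$ rounds can be necessary.

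## 1. Introduction

Exact methods for geometric partitioning depend on good lower bounds. For the MCPP, Sapucaia, de Rezende and de Souza [1] use one variable per empty convex polygon and one equation per *wedge*, the region between two consecutive segments at an input point. The linear relaxation is nearly tight on their instances, and cuts and branching remove the remaining gap.

The relaxation records how much each polygon is used, but not which polygons are used together. Suppose that it also recorded this for every set of at most $r$ polygons. How large must $r$ be for the bound to become accurate?

For problems on a fixed planar graph, such questions are answered with separators. Here every solution is planar, but the planar graph is the unknown, and a fractional solution may use all $\binom n2$ segments. We show that conditioning on a few random pieces of a lifted solution nevertheless produces a good separator.

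### 1.1 Our Contribution

Let $\mathrm{OPT}$ be the optimum and $z_r$ the bound at level $r$, defined in Section 2. The relaxation of the set partition model of [1] is $z_1$. We prove the following for every set of $n$ points in general position.

| Level $r$ | Guarantee | Theorem |
|---|---|---|
| $1$ | $\mathrm{OPT}\le 2^{O((\log n)^{2/3}(\log\log n)^{1/3})}\,z_1$ | 3.3 |
| $O(\varepsilon^{-2}\log^3n+\varepsilon^{-3})$ | $\mathrm{OPT}\le(1+\varepsilon)\,z_r$ | 5.3 |
| $O(n^{2/3}\log n)$ | $\mathrm{OPT}=\lceil z_r\rceil$ | 6.1 |

The second line is our main result. Its ratio is also attained by an explicit linear program of size $n^{O(r)}$, even when there are exponentially many empty convex polygons. To our knowledge, no relaxation of the MCPP of subexponential size was previously shown to have a gap approaching 1.

The third line holds for all $0/1$ costs. In that generality its exponent cannot be lowered below $1/2$ (Theorem 6.2).

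### 1.2 Literature Review

Polygon models for the MCPP were introduced in [1] and by Cambazard and Catusse [2]. Both papers evaluate their bounds experimentally and add degree constraints, which limit the gap to a constant by Euler's formula. The analogous model for triangulations was studied by de Loera et al. [3]. Yousefi and Young [4] proved that it has constant gap when the cost is Euclidean length.

Knauer and Spillner [5] gave a $30/11$-approximation for points in general position, and Sakai and Urrutia [6] showed that $4n/3-2$ polygons always suffice. With collinear points allowed, Grelier [7] proved NP-hardness and gave an $O(\log \mathrm{OPT})$-approximation.

The closest work in method is that of Adamaszek, Har-Peled and Wiese [8], who combine random sampling with planar separators. Bandyapadhyay, Bhowmick and Varadarajan [9] used this approach in a quasi-polynomial approximation scheme for decomposing polygons with holes. These algorithms enumerate candidates for a separator of one optimal solution. We borrow their geometry, but must obtain the separator from a lifted solution that need not be a mixture of actual partitions. Our results concern the strength of the relaxations; for exact computation on triangulations, the $n^{O(\sqrt n)}$ dynamic program of Marx and Miltzow [10] is faster.

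The lifting is due to Sherali and Adams [11]. Magen and Moharrami [12] analyzed it on fixed minor-free graphs, and conditioning on random variables is a known way to round lifted relaxations [13].

### 1.3 Organization of the text

Section 2 defines the lifted model, and Section 3 bounds the gap of its first level. Section 4 proves the separator lemma. Sections 5 and 6 apply it to obtain approximate and exact bounds; they do not depend on Section 3.

### 1.4 Basic Notation

Let $P$ be a set of $n\ge3$ points, no three collinear. After a rotation, no two have the same $x$-coordinate. Let $CH(P)$ be the convex hull, $I$ the set of points of $P$ in its interior, $n_I=|I|$ and $h=n-n_I$.

Let $L(P)$ be the set of segments joining points of $P$. A segment is *inner* if it is not an edge of $CH(P)$. Two distinct segments *cross* if they share a point interior to both. Any set of non-crossing segments extends to a triangulation of $P$.

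A *polygon* is a closed convex polygon with vertices in $P$ and no point of $P$ in its interior. We write $|p|$ for its number of vertices. Its leftmost and rightmost vertices are its *tips*, and they split its boundary into a *lower* and an *upper chain*. A *convex partition* is a set of interior-disjoint polygons with union $CH(P)$.

A *face* is a bounded face of the arrangement of $L(P)$. A *wedge at* $v\in P$ is a face having $v$ as a vertex. Every polygon is a union of faces, and a polygon covering a wedge at $v$ has $v$ as a vertex. Logarithms have base 2 unless indicated, and all implied constants are absolute.

## 2. A Lifted Set Partition Model for the MCPP

In this section, we define the relaxations and explain how to sample from their solutions.

The model of level $r\ge1$ has a variable $y_T$ for every set $T$ of at most $r$ polygons. We abbreviate $y_{\{p\}}$ to $y_p$.

**Model 1.**

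$$
\begin{aligned}
z_r=\min\ & \sum_p y_p\\
\text{s.t. }& \sum_{p\supseteq f}y_{T\cup\{p\}}=y_T && \text{for all wedges } f \text{ and all } |T|<r,\\
& y_\emptyset=1,\quad y\ge0 .
\end{aligned}
$$

These constraints are implied by $r-1$ rounds of Sherali–Adams lifting of the model of [1]. A convex partition gives a solution by setting $y_T=1$ exactly for its subsets. Hence $z_1\le z_2\le\dots\le\mathrm{OPT}$.

For every $v\in P$ and each vertical direction that points from $v$ into $CH(P)$, place an *anchor* in the interior of the wedge containing that direction. Choose the anchors distinct, with no three collinear and none on a vertical line through a point of $P$. There are $2n-h-2$ anchors. A polygon $p$ contains exactly $|p|-2$ of them, one for each vertex that is not a tip. This way of piercing empty triangles goes back to Katchalski and Meir [14].

The next lemma is the fractional form of the wedge theorem of [1]. Part (a) is the constraint used in [2].

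**Lemma 2.1.** *Let $y$ be a solution of level 1.*

(a) *For every inner segment $e$, the polygons having $e$ as an edge have the same total weight $x_e$ on each side of $e$.*

(b) *$\sum_{p\supseteq f}y_p=1$ for every face $f$.*

(c) *$\sum_p y_p=1-n_I+\sum_e x_e$.*

*Proof.* Let $v$ be an endpoint of $e$. A polygon covers exactly one of the two wedges at $v$ adjacent to $e$ if and only if $e$ is one of its edges. Subtracting the two wedge equations gives (a).

By (a), the total weight covering a face does not change when we pass to an adjacent face. It equals 1 on the wedges, which proves (b).

Summing (b) over the anchors gives $\sum_p(|p|-2)y_p=2n-h-2$. The polygons on each hull edge have total weight 1, so $\sum_p|p|y_p=h+2\sum_ex_e$. Subtraction gives (c). ∎

Now let $y$ have level $r$. A *state* is a set $T$ with $|T|<r$ and $y_T>0$. The numbers $y^T_U=y_{T\cup U}/y_T$ form a solution of level $r-|T|$.

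To *query* a face $f$ in state $T$, draw a polygon $p\supseteq f$ with probability $y^T_p$ and replace $T$ by $T\cup\{p\}$. These probabilities sum to 1 by Lemma 2.1(b). We say that the members of $T$ have been *revealed*.

**Lemma 2.2.** *Start from $\emptyset$, make fewer than $r$ queries chosen adaptively, and let $T$ be the final state.*

(a) *The members of $T$ are interior-disjoint. Any other polygon $p$ with $y^T_p>0$ is interior-disjoint from all of them.*

(b) *If the queries are chosen deterministically, a possible sequence of answers $p_1,\dots,p_k$ has probability $y_{\{p_1,\dots,p_k\}}$.*

(c) *$\mathbb E\,y^T_p=y_p$ for every $p$. In particular, $\Pr(p\in T)\le y_p$.*

*Proof.* If $q\in T$, then $y^T_q=1$. By Lemma 2.1(b), every other polygon sharing a face with $q$ has weight zero in $y^T$. Applying this at each step proves (a). In (b), the product of the probabilities telescopes.

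For (c), note that $y_{U\cup\{q\}}\le y_U$, since every polygon covers a wedge. Together with Lemma 2.1(b), this gives
$$\sum_{q\supseteq f}y_{U\cup\{p,q\}}=y_{U\cup\{p\}}$$
for every face $f$ and $|U|\le r-2$. Dividing by $y_U$ shows that a query in state $U$ preserves the expected weight of $p$. ∎

## 3. The Gap of the First Level

In this section, we show that $z_1$ is almost linear in $n_I$ without any added cuts. A small value of $z_1$ would require polygons with many vertices. We limit these by comparing the slopes met along a polygon with the slopes met around a point.

Take a rational optimal solution of level 1, with common denominator $K$. Make $Ky_p$ copies of each $p$, for a total of $F=Kz_1$. In this section, each copy counts as a separate polygon. Using Lemma 2.1(a), match the polygons on the two sides of every inner segment.

A *corner* is a pair $(p,v)$, where $v$ is a vertex of $p$ other than a tip. It is *lower* or *upper* according to its chain, and *inner* if $v\in I$. There are $2Kn_I$ inner corners, because each anchor is covered $K$ times.

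Number the distinct slopes of $L(P)$ increasingly from 1. The *range* of a corner is the integer interval $(\alpha,\beta]$, where $\alpha<\beta$ are the numbers of the slopes of its two edges. Along a chain, the ranges are disjoint and consecutive ones abut. The same happens around a point.

**Lemma 3.1.** *The inner corners can be split into at most $4F$ sequences, called fans, each consisting of corners at one point with increasing, abutting ranges. Moreover, at most $4F$ corners at hull points have an inner segment as an edge.*

*Proof.* The edge of larger slope is the right edge of a lower corner and the left edge of an upper corner. Given an inner corner at $v$, consider the polygon matched across this edge. It has either a tip at $v$, or a corner at $v$ for which the edge has the smaller slope. In the second case, call that corner the successor.

Distinct corners have distinct successors, and ranges increase, so following successors produces fans. Each fan ends at its own pair consisting of a tip and an edge at that tip. There are $4F$ such pairs.

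At a hull point, the corners are all lower or all upper. A polygon matched to one of them across an inner segment must therefore have a tip there, and the same count applies. ∎

Call a corner *$j$-active* if its range contains a multiple of $2^j$. Let $a_j$ be the number of $j$-active inner corners, and put $\lambda=\lfloor\log n\rfloor+1$.

**Lemma 3.2.** *For all integers $j\ge0$ and $\rho\ge\kappa\ge1$,*
$$a_j\le 2\lambda\,a_{j+\kappa}+5\lambda2^\kappa a_{j+\rho}+26\lambda2^\rho F .$$

*Proof.* We discard three groups of $j$-active inner corners and charge the rest to other corners.

First discard the $a_{j+\rho}$ corners that are $(j+\rho)$-active. The fans break into at most $4F+a_{j+\rho}$ *blocks*. All slope numbers in a block lie in one *window* $[q2^{j+\rho},(q+1)2^{j+\rho})$, with $q$ an integer.

The *axis* of a polygon is the segment joining its tips. Next discard every $j$-active corner whose window contains the slope number of the axis of its polygon. A window contains $2^\rho$ multiples of $2^j$, so this removes at most $2^\rho$ corners per chain and $2^{\rho+1}F$ in all.

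Each remaining $j$-active corner has one of four *types*: it is lower or upper, and its axis slope is above or below its window. Its *leading edge* is the one of its two edges whose slope is nearer to the axis slope. Measure the distance between two points of $P$ by the difference of their positions from left to right. The *span* of the corner is the distance between the ends of its leading edge.

Group these corners by block, type and $\lfloor\log(\text{span})\rfloor$. Order each group by slope, moving toward the axis slopes, and discard its last $2^\kappa$ members. This removes at most $4\lambda2^\kappa(4F+a_{j+\rho})$ corners.

Let $c=(p,v)$ be a surviving corner, and let $vw$ be the leading edge of the last member of its group. We claim that the chain of $p$, followed along the leading edge of $c$, reaches a $(j+\kappa)$-active corner at distance less than $2\,\mathrm{span}(c)$ from $v$. We treat a lower corner whose axis slope is above the window. The other types are mirror images.

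Let $\beta<\beta'$ be the slope numbers of the leading edge of $c$ and of $vw$. The interval $(\beta,\beta']$ contains the disjoint ranges of $2^\kappa$ corners that are $j$-active. It therefore contains a multiple $\mu$ of $2^{j+\kappa}$.

Let $b$ be the right tip of $p$. Since $v$ lies below the axis, the slope of $vb$ exceeds the axis slope, which exceeds the slope of $vw$. So the ray from $v$ through $w$ enters the interior of $p$ and leaves through an edge of the lower chain of slope larger than its own. As $p$ is empty, $w$ does not precede the exit point. The lower chain thus has a corner strictly between $v$ and $w$ in the left-to-right order whose range contains $\mu$. Spans within a group differ by a factor less than 2, so the claim follows.

Charge $c$ to the first later corner in this direction that is $(j+\kappa)$-active or lies on the hull. Suppose that two corners at distances $d_1>d_2$ are charged to the same corner from the same side. The first has span greater than $d_1/2$, so $d_2<d_1/2$. Hence no corner receives more than $2\lambda$ charges.

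A charged hull corner follows an interior vertex, so it has an inner segment as an edge. By Lemma 3.1, at most $2\lambda(a_{j+\kappa}+4F)$ corners survive. Adding the four counts gives the inequality. ∎

**Theorem 3.3.** *For every set of $n$ points in general position,*
$$\mathrm{OPT}\le 2^{O((\log n)^{2/3}(\log\log n)^{1/3})}\,z_1 .$$

*Proof.* Put $\Lambda=\lceil2\log n\rceil$, so that $a_j=0$ for $j\ge\Lambda$. Let
$$\ell=\log(15\lambda),\qquad \kappa=\lceil(\Lambda\ell^2)^{1/3}\rceil,\qquad \gamma=\ell/\kappa,\qquad \rho=\lceil(\kappa+\ell)/\gamma\rceil .$$
Then $\rho\ge\kappa$, $\;2\lambda2^{-\gamma\kappa}\le\frac13$ and $5\lambda2^{\kappa-\gamma\rho}\le\frac13$. Downward induction with Lemma 3.2 gives
$$a_j\le78\lambda2^\rho F\,2^{\gamma(\Lambda-j)} .$$
For $j=0$ this reads $2n_I\le78\lambda2^{\rho+\gamma\Lambda}z_1$, where $\rho+\gamma\Lambda=O(\Lambda^{2/3}\ell^{1/3})$. The theorem follows from $z_1\ge1$ and the elementary bound $\mathrm{OPT}\le2n_I+1$ (Lemma 5.1 below, with $g=0$). ∎

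## 4. Separators from Local Distributions

In this section, we extract a separator from data that describe only a few parts of a solution at a time.

Let $A$ be a subset of $P$ or a set of anchors, and call its elements *sites*. An *object* is a set of at most three segments of $L(P)$. A *random drawing of order $s$* gives, for every $B\subseteq A$ with $|B|\le s$, a joint distribution of objects $(Y_a)_{a\in B}$ such that:

- no two segments of these objects ever cross;
- for $B'\subseteq B$, the distribution for $B'$ is the marginal of the distribution for $B$.

No joint distribution of all the objects needs to exist. Drawing the objects of $k$ sites and conditioning on the outcome leaves a random drawing of order $s-k$.

We use the planar separator theorem with vertex costs.

**Theorem 4.1** (Djidjev [15]). *Every planar graph with nonnegative vertex weights and nonnegative vertex costs $c(\cdot)$ has a vertex set of cost $O\big((\sum_vc(v)^2)^{1/2}\big)$ whose removal leaves no component with more than $2/3$ of the total weight.*

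**Lemma 4.2.** *Take a random drawing of order at least $2k\ge4$ on $m\ge24$ sites. Choose $k$ sites independently and uniformly, and draw their objects. Depending on the outcome, one can choose a set $W$ of at most $13k$ open vertical intervals, called walls, with the following properties. Let $\Gamma$ be the union of these walls and the drawn segments.*

(a) *$\Gamma$ is closed, no wall contains a site or a point of $P$, and every component of $\mathbb R^2\setminus\Gamma$ contains at most $3m/4$ sites.*

(b) *$\sum_{a\in A}\Pr(Y_a\text{ meets a wall of }W)=O(m/\sqrt k)$, where the probability includes the choice of the sample.*

*Proof.* By the centerpoint theorem, there is a point such that every closed half-plane containing it has at least $m/3$ sites. Move it slightly to a point $o$ that lies on no segment of $L(P)$ and on no vertical line through a site or a point of $P$. No three sites are collinear, so every closed half-plane containing $o$ still has at least $m/3-2\ge m/4$ sites.

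From every endpoint of a drawn segment, extend one wall upward and one downward until it reaches a drawn segment, or to infinity. Add one wall through $o$, extended in both directions. These at most $12k+1$ walls and the drawn segments cut the plane into open convex trapezoids, possibly unbounded.

Each wall lies between two trapezoids. Each trapezoid has at most four walls, because $x$-coordinates are distinct. No trapezoid contains $o$, so each contains at most $3m/4$ sites.

For a wall $w$, put
$$c(w)=\sum_{a\in A}\Pr(Y_a\text{ meets }w\mid\text{the sample}).$$
We claim that
$$\mathbb E\sum_wc(w)^2=O(m^2/k).\tag{1}$$

This is an estimate of Clarkson–Shor type [16], but we have no fixed set of segments from which to sample. Instead, extend the sample by $k$ more independent uniform sites. The $2k$ objects have a true joint distribution, which is invariant under permuting their indices.

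Let $N(w)$ count the objects of the second half that meet $w$. Its expectation given the first half is $kc(w)/m$. By Jensen's inequality,
$$\mathbb E\sum_wc(w)^2\le(m/k)^2\,\mathbb E\sum_wN(w)^2 .$$

Consider the wall along a vertical ray from an endpoint of object number $i\le k$. Condition on this object and on the multiset of the other $2k-1$ objects. Order those that meet the open ray by their first intersection with it, breaking ties arbitrarily.

The wall contains no point of an object of the first half. So if $N(w)\ge q$, then the first $q$ objects in this order all belong to the second half. This has probability at most $(k/(2k-1))^q\le(2/3)^q$, and hence $\mathbb E N(w)^2=O(1)$. The same argument applies to the two rays from $o$. Summing over the $O(k)$ rays proves (1).

Now form the planar graph whose vertices are the trapezoids and whose edges are the walls. The weight of a trapezoid is its number of sites, and its cost is the sum of $c(w)$ over its walls. The squared costs sum to at most $8\sum_wc(w)^2$. Apply Theorem 4.1, and let $W$ consist of the walls of the trapezoids in the separator.

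A component of $\mathbb R^2\setminus\Gamma$ is either one of these trapezoids or corresponds to a component of the remaining graph. This gives (a). By (1) and Jensen's inequality, $\mathbb E\sum_{w\in W}c(w)=O(m/\sqrt k)$, which gives (b). ∎

## 5. Polylogarithmic Levels

In this section, we prove the main result. We first pass from Model 1 to a smaller model, suggested by the degree constraints of [1], and then round the smaller model.

### 5.1 The Tripod Model

A *tripod* at $v\in I$ consists of three segments of $L(P)$ from $v$ whose other endpoints form a triangle containing $v$. A segment $vw$ is *shared* if it belongs to the tripods at both $v$ and $w$.

**Lemma 5.1.** *If some points of $I$ have pairwise non-crossing tripods with $g$ shared segments, then $\mathrm{OPT}\le2n_I+1-g$.*

*Proof.* Extend the segments to a triangulation. Every interior point lies inside the convex hull of its neighbors, so by Carathéodory's theorem the remaining points also have tripods in this triangulation.

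All the tripods together use at most $3n_I-g$ segments. They leave no angle of $\pi$ or more at an interior point, so with the hull edges they form a convex partition. Lemma 2.1(c) counts its polygons. ∎

**Model 2.** For $s\ge2$, let
$$t_s=\min\Big(2n_I+1-\sum_{\{v,w\}\subseteq I}\Pr(vw\in Y_v\cap Y_w)\Big),$$
where the minimum is over random drawings of order $s$ on the sites $I$ in which each $Y_v$ is a tripod at $v$.

With the probabilities as variables, this is a linear program of size $n^{O(s)}$.

**Lemma 5.2.** $n_I/2+1\le t_s\le z_{2s+1}$.

*Proof.* Each point has at most three shared segments, so the sum in Model 2 is at most $3n_I/2$. This proves the first inequality.

For the second, take an optimal solution $y$ of level $2s+1$. We define $Y_v$ by two queries. First query a fixed wedge at $v$, and choose by a fixed rule an edge $e_1$ at $v$ of the answer. Then query the wedge at $v$ containing the direction opposite to $e_1$. If $e_2,e_3$ are the edges at $v$ of the second answer, then $Y_v=\{e_1,e_2,e_3\}$ is a tripod.

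Do this for up to $s$ points. By Lemma 2.2(b), the joint distribution does not depend on their order, so the marginals are consistent. By Lemma 2.2(a), no segments cross. We thus have a solution of Model 2.

Fix an inner segment $e$ and make the at most four queries for its endpoints in $I$. If $e$ lies in one of their tripods, it is an edge of a revealed polygon, and $x_e\ge1$ in the conditioned solution. By Lemma 2.2(c), this event has probability at most $x_e$. Summing over $e$ gives
$$3n_I-\sum_{\{v,w\}\subseteq I}\Pr(vw\in Y_v\cap Y_w)\le\sum_ex_e .$$
Lemma 2.1(c) completes the proof. ∎

The same argument at a single point shows that level 3 already implies the degree constraints $\sum_{e\ni v}x_e\ge3$.

### 5.2 Rounding

**Theorem 5.3.** *For every $0<\varepsilon\le1$ there is $s=O(\varepsilon^{-2}\log^3n+\varepsilon^{-3})$ such that every set of $n$ points in general position satisfies*
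$$t_s\le z_{2s+1}\le\mathrm{OPT}\le(1+\varepsilon)\,t_s .$$

*Proof.* Only the last inequality remains. Let $D=\lceil\log_{4/3}n\rceil$. We choose integers $k_0\ge2$ and $m_0\ge24$ below, and put $s=(D+2)k_0+m_0$.

For a tripod $Y_v$, let $Y_v^\circ$ be the union of its segments without their three outer endpoints. This is a connected set containing $v$.

We round an optimal solution of Model 2 recursively. A node of the recursion has an open set $R$ and a conditioned random drawing on the $m$ sites of $I\cap R$. The root has $R=\mathbb R^2$.

- If $m\le m_0$, draw all $m$ tripods and keep those with $Y_v^\circ\subseteq R$.
- Otherwise, apply Lemma 4.2 with $k=\min(k_0,\lfloor m^{2/3}\rfloor)$ and condition on the sample. Recurse separately on every component of $R\setminus\Gamma$ that contains a site.

The number of sites drops to at most $3/4$ of its value at each step. A path from the root therefore has at most $D$ internal nodes, and order $s$ suffices for every operation along it. Tripods kept at the same leaf do not cross. Neither do tripods kept at different leaves, whose open sets are disjoint.

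Define the *gain* of a node as
$$g(R)=\sum_{\{v,w\}\subseteq I\cap R}\Pr\big(vw\in Y_v\cap Y_w\ \text{ and }\ Y_v^\circ\cup Y_w^\circ\subseteq R\big).$$
At the root it equals $2n_I+1-t_s$. At a leaf it is the expected number of segments shared by the kept tripods. It remains to bound the loss at internal nodes.

Conditioning preserves the gain in expectation. If $vw$ is shared, then $Y_v^\circ\cup Y_w^\circ$ is connected. So a segment counted in $g(R)$ is also counted in a child, unless $Y_v^\circ$ or $Y_w^\circ$ meets $\Gamma$.

A tripod cannot cross a drawn segment. Hence $Y_v^\circ$ meets $\Gamma$ only if it meets a wall of $W$, or if $v$ is one of the at most $4k$ endpoints of the drawn segments. Each such $v$ accounts for at most three shared segments. Since $k\le m^{2/3}$, the expected loss at the node is at most
$$3\big(4k+O(m/\sqrt k)\big)=O\big(m\,(k_0^{-1/2}+m^{-1/3})\big).$$

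Divide this bound equally among the $m$ sites of the node. The internal nodes containing a given site have geometrically decreasing sizes, all greater than $m_0$. The site therefore receives $O(Dk_0^{-1/2}+m_0^{-1/3})$ in total. This is at most $\varepsilon/2$ for suitable $k_0=O(\varepsilon^{-2}D^2)$ and $m_0=O(\varepsilon^{-3})$.

Some outcome thus has at least $2n_I+1-t_s-\varepsilon n_I/2$ shared segments. Lemmas 5.1 and 5.2 give $\mathrm{OPT}\le t_s+\varepsilon n_I/2\le(1+\varepsilon)t_s$. ∎

## 6. Closing the Gap

In this section, each polygon has a cost $c_p\in[0,1]$. Let $\mathrm{OPT}(c)$ be the least cost of a convex partition, and let $z_r(c)$ be the value of Model 1 with objective $\sum_pc_py_p$.

### 6.1 Upper Bound

In Section 5 we gave up whatever met the separator. With more levels available, we can instead reveal every polygon that meets it.

**Theorem 6.1.** *There is a constant $C$ such that, for every integer $t\ge1$ and every $r\ge Ctn^{2/3}$,*
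$$\mathrm{OPT}(c)-z_r(c)\le2n^2\,2^{-t}.$$
*In particular, for $0/1$ costs, $\mathrm{OPT}(c)=\lceil z_r(c)\rceil$ at a level $r=O(n^{2/3}\log n)$.*

*Proof.* Take an optimal solution $y$ of level $r$. Triangulate each polygon by the diagonals from its left tip, and recall that every triangle contains exactly one anchor. For an anchor $a$, query its face, and let $Y_a$ consist of the three sides of the triangle of the answer that contains $a$. By Lemma 2.2, this defines a random drawing of order $r-|T|-1$ in every state $T$.

A node of the recursion consists of a state $T$ and a component $R$ of the interior of $CH(P)$ minus the polygons of $T$. The root has $T=\emptyset$. By Lemma 2.2(a), the interior of a polygon with $y^T_p>0$ lies in $R$ or avoids $R$. Put
$$V(R,T)=\sum_{p:\ \operatorname{int}p\subseteq R}c_p\,y^T_p .$$
Let $m$ be the number of anchors in $R$. Whatever is revealed, the uncovered part of $R$ can be triangulated, using one triangle for each uncovered anchor.

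If $m<24$, query all these anchors. The revealed polygons then cover $R$.

Otherwise, put $k=\lfloor m^{2/3}\rfloor$ and make the following *attempt*, with a bound $Q$ chosen below.

1. Apply Lemma 4.2 to the anchors in $R$, obtaining walls $W$.
2. While some point of $R$ on a wall of $W$ lies in no revealed polygon, query a face whose closure contains that point. Stop after at most $Q$ such queries.

The attempt succeeds if all these points become covered.

Let $T_1$ be the state after step 1. Every query in step 2 reveals a new member of the family $\mathcal D$ of polygons that have their interior in $R$ and meet a wall of $W$. By Lemma 2.2(c), the expected number of these queries is at most $\mathbb E\sum_{p\in\mathcal D}y_p^{T_1}$.

If $p\in\mathcal D$, then either a side of one of its triangles meets a wall of $W$, or such a wall lies in the interior of $p$. Polygons of the first kind have expected total weight $O(m/\sqrt k)$ by Lemma 4.2(b). Those of the second kind have total weight at most 1 per wall by Lemma 2.1(b).

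So step 2 makes $O(m/\sqrt k+k)=O(m^{2/3})$ queries in expectation, with a bound independent of $Q$. By Markov's inequality, for a suitable $Q=O(m^{2/3})$ the attempt succeeds with probability at least $1/2$, whatever its starting state.

Make attempts until one succeeds or $t$ have failed, retaining all conditioning. Let $T'$ be the final state, and output the polygons of $T'\setminus T$.

- After a success, every component $R'$ of the uncovered part of $R$ avoids $\Gamma$, so it contains at most $3m/4$ anchors. Recurse separately on each $(R',T')$.
- After $t$ failures, triangulate the uncovered part of $R$ at cost at most $m$.

The output is a convex partition. Since $m<2n$ decreases geometrically, a path from the root makes $O(tn^{2/3})$ queries. A level of this order also accommodates the second half of the sample in Lemma 4.2.

By Lemma 2.2(c),
$$V(R,T)=\mathbb E\Big[\sum_{p\in T'\setminus T}c_p+\sum_{R'}V(R',T')\Big].$$
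Thus the expected cost of the output exceeds the root value $z_r(c)$ by at most the expected cost of the failures, which is at most $m2^{-t}$ per node. Each of the fewer than $2n$ anchors belongs to at most $n$ nodes that make attempts. This proves the inequality.

For the last statement, take $t=\lceil2\log n\rceil+2$. ∎

### 6.2 Lower Bound

The next construction encodes Tseitin's parity contradiction, a standard source of lower bounds for lifted relaxations [17].

**Theorem 6.2.** *For infinitely many $n$ there are a set of $n$ points in general position and $0/1$ costs such that $\mathrm{OPT}(c)\ge1$, while $z_r(c)=0$ for some $r=\Omega(\sqrt n)$.*

*Proof.* Properly color the regular hexagonal tiling with three colors. The adjacency graph of the hexagons of two of the colors is a honeycomb. Choose a connected subgraph $G$ with $O(q^2)$ vertices that contains $q$ disjoint paths, called *rows*, and $q$ disjoint paths, called *columns*, such that every row meets every column. Call the hexagons of $G$ *rooms*, and let $P$ be the set of their vertices.

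Orient each room counterclockwise. An edge $e$ of $G$ corresponds to a side shared by two rooms. In each of them, the *ear* of $e$ is the triangle formed by the tail of that side and its two neighboring vertices. The at most three ears of a room are interior-disjoint. The two ears of $e$ form a parallelogram $D_e$.

Perturb $P$ slightly into general position, keeping all rooms and all $D_e$ convex. Triangulate the part of $CH(P)$ outside the rooms. Prescribe odd parity for one room and even parity for the others. Give cost 0 to:

- the triangles just added outside the rooms;
- the quadrilaterals $D_e$;
- the polygons $H_J$, obtained from a room $H$ by removing the ears of a set $J$ of its edges in $G$, where $|J|$ has the parity prescribed for $H$.

Give cost 1 to every other polygon.

A partition of cost 0 would use exactly one $H_J$ in each room, with $e\in J$ precisely when $D_e$ is used. These edges $e$ would form a graph with exactly one vertex of odd degree. Hence $\mathrm{OPT}(c)\ge1$.

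We now give a solution of level $r=q-4$ and cost 0. For a room $Z$, let $\nu_Z$ be the uniform distribution on the edge sets $E'$ of $G$ that have the prescribed degree parity at every room except $Z$. Such sets exist because $G$ is connected.

Associate an event with each polygon of cost 0. For an outside triangle it is the sure event. For $D_e$ it is $e\in E'$. For $H_J$ it is that the edges of $E'$ at $H$ are exactly $J$. Each nontrivial event depends only on the edges at one room, which we fix as the *home* of the polygon.

If $T$ contains a polygon of cost 1, put $y_T=0$. Otherwise, choose $Z$ on a row avoiding the homes of $T$, and let $y_T$ be the $\nu_Z$-probability that all events of $T$ hold.

This value does not depend on $Z$. Indeed, some column also avoids the homes, so two choices $Z,Z'$ are joined by a path avoiding them. Symmetric difference with this path maps $\nu_Z$ to $\nu_{Z'}$ and preserves the events of $T$.

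Consider the constraint for $|T|<r$ and a wedge $f$. It is immediate if $y_T=0$ or if $f$ lies outside the rooms. If $f$ lies in a room $H$, choose $Z$ on a row avoiding the homes of $T$, the room $H$ and its neighbors. These are fewer than $q$ rooms, and this $Z$ serves for every term of the constraint. Under $\nu_Z$ the parity at $H$ is correct, so exactly one polygon of cost 0 covering $f$ has its event satisfied. The constraint follows, and $n=O(q^2)$ gives the theorem. ∎

## 7. Conclusions

We gave worst-case guarantees for the set partition model of the MCPP and its lifts. The plain bound is within a subpolynomial factor of the optimum. Polylogarithmically many levels bring it within any fixed factor $1+\varepsilon$, and sublinearly many determine the optimum. The last two results rest on the fact that $2k$ jointly distributed pieces of a solution suffice to construct a separator of relative cost $O(1/\sqrt k)$.

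We do not claim that these rates are optimal. For $0/1$ costs, the level needed for exactness lies between $\Omega(n^{1/2})$ and $O(n^{2/3}\log n)$, and our lower bound does not cover unit costs. We also leave open whether the order in Theorem 5.3 can be made independent of $n$. If so, Model 2 would approximate the optimal value of the MCPP within $1+\varepsilon$ in polynomial time.
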